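# Feasibility of Multi-Snapshot Diffusion History Sampling via an Invariant Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstructing a graph diffusion from a few snapshots by Markov chain Monte Carlo calls for a proposal that generates exactly the histories compatible with the observations. The main theorem of Zuo, Qiu, Chen, and Tong (KDD 2026) states that their HERMES proposal has this property under the SI and SIR models. Their proof first characterizes the partial snapshots that extend to a trajectory, which requires constructing a diffusion schedule, and then combines conditional probabilities over time. We give a simpler proof that needs neither step. Three elementary equivalences show that the test used by the sampler is preserved from node to node and from one time to the next. Read forward in time, they show that every feasible history is proposed. Read backward, they show that every proposed history is feasible. The original characterization follows as a corollary. Appendix A contains complete proofs.

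**Keywords:** Graph Diffusion, History Reconstruction, Proposal Support, Invariant

## 1 Introduction

A diffusion on a graph is often observed at only a few times. HERMES [6] estimates the missing states by Metropolis–Hastings sampling. Its proposal works backward in time, assigns one node at a time, and allows a state only if the resulting partial snapshot passes a reachability test. The main theorem of [6], Theorem 4.2 there, says that this proposal and the posterior have the same support.

A proof must overcome three obstacles. **(i) Two-sided constraints:** a snapshot generated from its successor must also be reachable from the preceding observation. **(ii) Dead ends:** the sampler never revises a choice, so some state must always be available. **(iii) Lost histories:** the test must never reject a part of a feasible history.

Zuo et al. handle these obstacles by proving that a partial snapshot passes the test exactly when it extends to an entire trajectory. We observe that it suffices to extend it by *one node*. Once every node is assigned, the test certifies one valid transition, and it also implies the test for the blank snapshot one time step earlier. The sampler therefore supplies the trajectory, and the proof does not have to construct one.

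**Main contributions.**

- **Simpler proof.** Both support inclusions follow from the same three equivalences (Lemma 3.1). No diffusion schedule, Bayes computation, or external result is used.
- **Full strength.** We treat the unmodified proposal on every graph, for all observation times, and under both SI and SIR (Theorem 3.2). One argument covers the first segment and the later ones.
- **Characterization as a consequence.** The feasibility lemma on which the original proof rests is recovered in a few lines (Corollary 3.3).

## 2 Problem Definition

This section recalls the model and the proposal of [6].

### 2.1 Preliminaries

**Diffusion model.** Let $(\mathcal V,\mathcal E)$ be a finite undirected graph. A *snapshot* gives each node a state in $\mathcal X=\{\mathtt S,\mathtt I,\mathtt R\}$. States are ordered by $\mathtt S<\mathtt I<\mathtt R$, and snapshots are compared entrywise. A *history* is a sequence $\mathbf Y=(\mathbf y_0,\dots,\mathbf y_T)$ of snapshots.

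The discrete-time SIR model [4, 6] has rates $\beta^{\mathtt I},\beta^{\mathtt R}\in(0,1)$ and updates the nodes independently. In one step, a susceptible node with $j$ infected neighbors becomes infected with probability $1-(1-\beta^{\mathtt I})^j$. Then each infected node, including a newly infected one, recovers with probability $\beta^{\mathtt R}$. The SI model has $\mathcal X=\{\mathtt S,\mathtt I\}$ and $\beta^{\mathtt R}=0$.

In either model, a step from $\mathbf z$ to $\mathbf y$ has positive probability, written $\mathbf z\to\mathbf y$, exactly when

$$\mathbf z\le\mathbf y,\quad\text{and every } v \text{ with } z_v=\mathtt S\ne y_v \text{ has a neighbor } w \text{ with } z_w=\mathtt I. \tag{1}$$

The prior on $\mathbf y_0$ in [6, Eq. (6)] is positive on every snapshot. We allow any prior with this property.

**Observations.** Let $0=t_0<t_1<\dots<t_K=T$. We observe $\mathbf Y_{\mathcal T_{\rm obs}}=(\mathbf y_{t_1},\dots,\mathbf y_{t_K})$, which must have positive probability for the posterior to be defined. The posterior support $\operatorname{supp}(P\mid\mathbf Y_{\mathcal T_{\rm obs}})$ thus consists of the histories that match the observations and satisfy $\mathbf y_0\to\dots\to\mathbf y_T$.

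### 2.2 Problem Statement

**Segments.** The proposal $Q_{\boldsymbol\theta}(\mathbf Y_{\mathcal T_{\rm obs}})$ keeps the observed snapshots and fills the segments $[a,b]=[t_{k-1},t_k]$ independently. Each segment has a lower bound $\mathbf x$ and a set of *sources*:

- For $k\ge2$, let $\mathbf x=\mathbf y_a$. The sources are the nodes with $x_u=\mathtt I$.
- For $k=1$, let $\mathbf x$ be the all-$\mathtt S$ snapshot. Every node is a source.

A *partial snapshot* $\mathbf z$ may have undefined entries, written $?$, a symbol different from every state. It is *blank* if all entries are undefined and *complete* if none is. Define

$$\mathcal A(\mathbf z):=\{u: x_u\ne\mathtt R,\ z_u\ne\mathtt S\}.$$

For $\mathcal U\subseteq\mathcal V$, let $\mathcal B_r(\mathcal U)$ be the set of nodes joined to a source by a path that lies in $\mathcal U$ and has at most $r$ edges. Paths with no edges are allowed.

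**The test.** Fix a time $a\le t<b$ and a successor snapshot $\mathbf y=\mathbf y_{t+1}$, and put

$$\mathcal W(\mathbf z):=\mathcal B_{t-a}\big(\mathcal A(\mathbf z)\cap\mathcal A(\mathbf y)\big).$$

A partial snapshot $\mathbf z$ *passes* if the following hold.

- **(C1)** Every defined entry satisfies $x_u\le z_u\le y_u$.
- **(C2)** Every $v\in\mathcal A(\mathbf y)\setminus\mathcal W(\mathbf z)$ has $z_v\in\{\mathtt S,?\}$ and has a neighbor $w\in\mathcal W(\mathbf z)$ with $z_w\ne\mathtt R$.

This is the test of [6, Eqs. (25)–(27)], whose sets $\mathcal V_t$ and $\mathcal W_t$ are $\mathcal A(\mathbf z)\cap\mathcal A(\mathbf y)$ and $\mathcal W(\mathbf z)$. The three cases of their Eq. (27) merge into (C2) because no node with $z_v=\mathtt S$ lies in $\mathcal W(\mathbf z)$. For $k=1$, our choice of sources gives $\mathcal W_t=\mathcal V_t$, as prescribed there.¹

**The sampler.** The unobserved times of a segment are visited in decreasing order. At time $t$, the sampler starts with a blank $\mathbf z$ and visits the nodes in an arbitrary order. At node $u$, let $\mathcal X_{t,u}$ be the set of states whose assignment to $z_u$ gives a passing partial snapshot. From parameters $q^{\mathtt I}_{t,u},q^{\mathtt S}_{t,u}\in(0,1)$, form

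$$p^{\mathtt I}=\begin{cases}0,&\mathcal X_{t,u}=\{\mathtt R\},\\ 1,&\mathtt R\notin\mathcal X_{t,u},\\ q^{\mathtt I}_{t,u},&\text{otherwise,}\end{cases}\qquad p^{\mathtt S}=\begin{cases}0,&\mathtt S\notin\mathcal X_{t,u},\\ 1,&\mathcal X_{t,u}=\{\mathtt S\},\\ q^{\mathtt S}_{t,u},&\text{otherwise.}\end{cases}\tag{2}$$

The sampler draws $z_u=\mathtt S,\mathtt I,\mathtt R$ with probabilities $p^{\mathtt I}p^{\mathtt S}$, $p^{\mathtt I}(1-p^{\mathtt S})$, and $1-p^{\mathtt I}$, respectively. The completed $\mathbf z$ becomes $\mathbf y_t$. Our task is to show that this procedure generates exactly the posterior support.

¹ For $k=1$, the formulas of [6] also exclude nodes with $y_{0,u}=\mathtt R$. This is vacuous while $\mathbf y_0$ is undefined. At $t=0$ it does not affect the test, since a node already assigned $\mathtt R$ subject to (C1) lies in $\mathcal W(\mathbf z)$ and can serve as neither $v$ nor $w$ in (C2).

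## 3 Feasibility via an Invariant Test

Sec. 3.1 states the three equivalences, Sec. 3.2 gives their consequences, and Sec. 3.3 compares the argument with the original one.

### 3.1 Three Equivalences

Call a complete snapshot $\mathbf z$ *rooted at time $t$* if

$$\mathbf x\le\mathbf z\quad\text{and}\quad\mathcal B_{t-a}(\mathcal A(\mathbf z))=\mathcal A(\mathbf z).$$

The following lemma describes the test before, during, and after the generation of one snapshot.

**Lemma 3.1 (invariance).** *Fix a time $a\le t<b$ and a successor snapshot $\mathbf y\ge\mathbf x$.*

*(a) The blank snapshot passes iff $\mathbf y$ is rooted at time $t+1$.*

*(b) A partial snapshot $\mathbf z$ with $z_u={?}$ passes iff $\mathcal X_{t,u}\neq\emptyset$. In that case, the draw at $u$ has support exactly $\mathcal X_{t,u}$.*

*(c) A complete snapshot $\mathbf z$ passes iff it is rooted at time $t$ and $\mathbf z\to\mathbf y$.*

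Parts (a) and (c) unfold the definitions. Part (b) holds because an undefined node can be set to $\mathtt I$ if it lies in $\mathcal W(\mathbf z)$, and to $x_u$ otherwise, without changing $\mathcal W(\mathbf z)$.

### 3.2 Support of the Proposal

Lemma 3.1 says that from a rooted snapshot, the sampler generates exactly its rooted predecessors. Induction over time then gives the main theorem.

**Theorem 3.2 (feasibility; [6, Theorem 4.2]).** *Under the SI or SIR model, the sampler never encounters an empty set $\mathcal X_{t,u}$, and*

$$\operatorname{supp}\big(Q_{\boldsymbol\theta}(\mathbf Y_{\mathcal T_{\rm obs}})\big)=\operatorname{supp}(P\mid\mathbf Y_{\mathcal T_{\rm obs}}).$$

Running the same inductions to or from a partial snapshot gives the original characterization.

**Corollary 3.3 (characterization; [6, Lemma 4.1]).** *Let $k\ge2$ and $a<t<b$, and suppose that $P[\mathbf y_{t+1}=\mathbf y\mid\mathbf y_a=\mathbf x]>0$. A partial snapshot $\mathbf z$ passes iff*

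$$P[\,y_{t,u}=z_u\text{ whenever }z_u\ne{?}\mid\mathbf y_a=\mathbf x,\ \mathbf y_{t+1}=\mathbf y\,]>0.$$

### 3.3 Comparison with the Original Proof

Table 1 shows what becomes of each part of the original argument. The main saving is that no step of Lemma 3.1 involves more than one transition.

**Table 1: The two proofs.**

| Task | Proof in [6] | This proof |
|---|---|---|
| Passing snapshots extend | Complete the snapshot, then construct and verify a breadth-first diffusion schedule | Assign one node and continue |
| Feasible snapshots pass | Separate three-case argument with causal paths | Read the same equivalences in the other direction |
| Assemble a history | Bayes' theorem and a telescoping product, Eqs. (35)–(46) | Each transition satisfies Eq. (1) |
| First segment | By analogy | Same proof, with every node a source |

The argument also justifies a detail that [6] states without proof, namely that $\mathcal X_{t,u}$ is never $\{\mathtt S,\mathtt R\}$. This is needed because, for that set, Eq. (2) would draw the forbidden state $\mathtt I$ with positive probability.

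## 4 Related Work

Related work concerns either history reconstruction or sequential construction under constraints. In the first group, DITTO [5] samples backward from a single snapshot, where it suffices to generate exactly the one-step predecessors. HERMES [6] treats multiple snapshots and is the closest work. The proposal, the test, and the statements of Theorem 3.2 and Corollary 3.3 are due to its authors, and theirs is the only earlier proof that we know. We retain two ideas from it: setting undefined nodes of $\mathcal W_t$ to $\mathtt I$, and following a given snapshot through its partial versions. Göktürk [3] simplifies the HERMES pipeline by replacing sampling with deterministic inference, but that method does not guarantee feasibility.

In the second group, Blitzstein and Diaconis [1] use the Erdős–Gallai criterion to guide a sequential sampler of graphs with given degrees. Proving a criterion sufficient by showing that it survives one reduction step is a classical technique, as in Choudum's proof [2] of that same criterion. Our contribution is to carry out such an induction for the HERMES test, with the sampler's own moves as the reduction steps.

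## 5 Conclusion & Discussion

We have proved the HERMES support theorem by treating the reachability test as an invariant of the sampler. Like the original theorem, the result concerns support and gives no mixing bound. It applies to the proposal of [6, Sec. 4.2], and does not extend to the modified GPU implementation in [6, Sec. 5.1], for which no such guarantee is claimed.

## A Theoretical Proofs

### A.1 Proof of Lemma 3.1

*Proof.* Write $r=t-a$ and $\mathcal W=\mathcal W(\mathbf z)$.

**Part (a).** For blank $\mathbf z$, (C1) is vacuous, and (C2) says that every node of $\mathcal A(\mathbf y)$ lies in or is adjacent to $\mathcal B_r(\mathcal A(\mathbf y))$. This means $\mathcal B_{r+1}(\mathcal A(\mathbf y))=\mathcal A(\mathbf y)$.

**Part (b).** Erasing an entry can only enlarge $\mathcal W$, and the symbol $?$ meets every requirement that the test places on an entry. So erasure preserves passing, and $\mathcal X_{t,u}\ne\emptyset$ implies that $\mathbf z$ passes.

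Conversely, suppose that $\mathbf z$ passes. The paths that define $\mathcal W$ lie inside $\mathcal W$, because their initial portions are also such paths. Hence assigning a state to $u$ leaves $\mathcal W$ unchanged, unless $u\in\mathcal W$ and the state is $\mathtt S$.

- If $u\in\mathcal W$, then $x_u\le\mathtt I\le y_u$, and assigning $\mathtt I$ preserves (C2). So $\mathtt I\in\mathcal X_{t,u}$.
- If $u\in\mathcal A(\mathbf y)\setminus\mathcal W$, then $x_u=\mathtt S$, since $x_u=\mathtt I$ would make $u$ a source lying in $\mathcal W$. Condition (C2) allows exactly the state $\mathtt S$. So $\mathcal X_{t,u}=\{\mathtt S\}$.
- If $u\notin\mathcal A(\mathbf y)$, then $x_u=y_u\in\{\mathtt S,\mathtt R\}$, and $u$ plays no role in (C2). So $\mathcal X_{t,u}=\{x_u\}$.

In the last two cases, Eq. (2) draws the only allowed state with probability one. In the first case, $p^{\mathtt I}>0$ and $p^{\mathtt S}<1$, so $\mathtt I$ has positive probability, and each of $\mathtt S$ and $\mathtt R$ has positive probability exactly when it belongs to $\mathcal X_{t,u}$.

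**Part (c).** Both sides require $\mathbf x\le\mathbf z\le\mathbf y$, so assume this. Then

$$\mathcal W=\mathcal B_r(\mathcal A(\mathbf z))\subseteq\mathcal A(\mathbf z)\subseteq\mathcal A(\mathbf y).$$

The requirement on $z_v$ in (C2) says that $\mathcal W=\mathcal A(\mathbf z)$, that is, $\mathbf z$ is rooted at time $t$. Given this equality, the remaining requirement says that each $v$ with $z_v=\mathtt S\ne y_v$ has a neighbor $w$ with $z_w=\mathtt I$. This is Eq. (1). ∎

### A.2 Proof of Theorem 3.2

*Proof.* Segments are sampled independently and overlap only at observed times. It therefore suffices to show that, on one segment, the sampler generates exactly the sequences $\mathbf y_a\to\dots\to\mathbf y_b$ that match the observations. Call these sequences *feasible*. Below, "$\mathbf y_t$ is rooted" means rooted at time $t$.

**Part I ($\supseteq$).** Take a feasible sequence. Its first snapshot is rooted, because $\mathbf x\le\mathbf y_a$ and every node of $\mathcal A(\mathbf y_a)$ is a source.

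Suppose that $\mathbf y_t$ is rooted and $t<b$. By (c), it passes with successor $\mathbf y_{t+1}$. Erase its entries one at a time, in the reverse of the sampler's order. By (b), each resulting partial snapshot passes, and the draw restores the erased entry with positive probability. The last of these snapshots is blank, so $\mathbf y_{t+1}$ is rooted by (a).

By induction, the sequence is generated with positive probability, and $\mathbf y_b$ is rooted.

**Part II ($\subseteq$).** The observations have positive probability, so a feasible sequence exists. Hence the observed $\mathbf y_b$ is rooted by Part I.

Suppose that the sampler starts time $t$ with $\mathbf y_{t+1}$ rooted. By (a), the blank snapshot passes. By (b), each node in turn has an allowed state, and each draw yields a passing partial snapshot. By (c), the completed $\mathbf y_t$ is rooted and satisfies $\mathbf y_t\to\mathbf y_{t+1}$. By downward induction, this holds at every unobserved time, which settles $k=1$.

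For $k\ge2$, the transition from the observed $\mathbf y_a=\mathbf x$ remains. Since $\mathbf y_{a+1}$ is rooted, we have $\mathbf x\le\mathbf y_{a+1}$, and every node of $\mathcal A(\mathbf y_{a+1})$ is a source or a neighbor of one. The sources are the infected nodes of $\mathbf x$, so Eq. (1) gives $\mathbf y_a\to\mathbf y_{a+1}$. ∎

### A.3 Proof of Corollary 3.3

*Proof.* The hypothesis gives $\mathbf x\le\mathbf y$. The probability in the statement is positive iff there is a sequence $\mathbf x=\mathbf y_a\to\dots\to\mathbf y_t\to\mathbf y$ in which $\mathbf y_t$ extends $\mathbf z$. Given such a sequence, the induction of Part I shows that $\mathbf y_t$ passes, and erasing entries shows that $\mathbf z$ passes. Conversely, if $\mathbf z$ passes, the induction of Part II started from $\mathbf z$ produces such a sequence. ∎
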